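\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{exs}[1]{\begin{trivlist}\item[]\textbf{Example \ref{#1} (Cont)}}{\end{trivlist}}
\newenvironment{again}[1]{\begin{trivlist}\item[]\textbf{#1.}\ \itshape}{\end{trivlist}}

\newcommand{\C}{\mathcal{C}}
\newcommand{\FC}{\mathbb{F}[\mathcal{C}]}
\newcommand{\cov}{\mathtt{cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\PiP}{\Pi_2^{\rm P}}

\title{Coverage-based Explanations of Classifiers:\\
A Short Proof of $\PiP$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When features are linked by constraints, one sufficient reason for a decision
may apply to strictly more instances than another without being a subset of it.
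A coverage-based prime-implicant explanation (CPI-Xp) is a sufficient reason
that cannot be outdone in this way. Cooper and Amgoud proved that recognising
CPI-Xp's is $\PiP$-complete. We give a short and self-contained proof of their
theorem. It uses one constraint $e \equiv p_i \land q_i$ per universal variable
of a quantified formula, and each direction of the reduction takes one
paragraph. The main point is to read the truth assignment from an instance
covered by a rival explanation, so that the rival itself never has to be put in
normal form. The proof also shows that Horn constraints suffice for hardness.
\end{abstract}

\section{Introduction}

A person affected by the decision of a classifier will often ask which features
were responsible for it. An \emph{abductive explanation} answers with a set of
feature values that is enough to force the decision \cite{INM19,SCD18}. In many
applications some combinations of values cannot occur, and it is then natural to
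require this of feasible instances only \cite{CM23,GR22}.

Cooper and Amgoud \cite{CA23} observed that, in this setting, even a
subset-minimal explanation may be a special case of another one. They proposed
to keep only the explanations whose \emph{coverage}, the set of feasible
instances to which they apply, is maximal. Their main complexity result
\cite[Theorem~1]{CA23} is that testing this maximality is $\PiP$-complete. Its
proof encodes variables by blocks of four features and passes through several
reformulations of the test.

We make two contributions. The first is a direct proof of the same theorem. It
relies only on the definitions and on the completeness of $\forall\exists$SAT.
The second is a by-product: the problem remains hard when the constraints are
definite Horn clauses.

Section~\ref{sec:background} fixes the definitions, and Section~\ref{sec:limits}
identifies the steps of the existing proof that we remove.
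Section~\ref{sec:complexity} presents the reduction and the results.
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion}
concludes. The proofs are given in full in the appendix.

\section{Background}\label{sec:background}

We work in the framework of \cite{CA23}. There are finitely many features, each
with a finite domain. A \emph{literal} $(f,a)$ gives the value $a$ to the feature
$f$. A \emph{partial assignment} is a set of literals on distinct features, and
an \emph{instance} is a partial assignment on all the features. We write $A(x)$
for $A \subseteq x$. An instance is \emph{feasible} if it satisfies a given set
$\C$ of constraints, and $\FC$ denotes the set of feasible instances. A
\emph{classifier} $\kappa$ gives a class to each of them. The decision to be
explained is $\kappa(v)$, for some $v \in \FC$.

\begin{definition}[Coverage, subsumption]
The \emph{coverage} of a partial assignment $A$ is
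$\cov(A) = \{x \in \FC \mid A(x)\}$, and $A$ \emph{covers} the members of this
set. We say that $A$ \emph{strictly subsumes} $E$ if $\cov(E) \subsetneq \cov(A)$.
\end{definition}

\begin{definition}[Weak AXpc, CPI-Xp]
A \emph{weak AXpc} of $\kappa(v)$ is a set $E \subseteq v$ such that
$\kappa(x) = \kappa(v)$ for every $x \in \cov(E)$. A \emph{counter-example} to $E$
is a weak AXpc of $\kappa(v)$ that strictly subsumes $E$. A \emph{coverage-based
PI-explanation} (CPI-Xp) is a weak AXpc that has no counter-example.
\end{definition}

In \cite{CA23} a weak AXpc must also satisfy the constraints. This is automatic,
since that paper assumes that subsets of a feasible instance satisfy them.

\begin{example}\label{ex}
Take four boolean features $e,p,q,z$, the constraint $e \equiv p \land q$, and the
classifier $\kappa = e \lor \neg(p \land z)$. Each row below stands for two
feasible instances.
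\begin{center}
\begin{tabular}{|c|ccc|cc|}
\hline
 & $e$ & $p$ & $q$ & $\kappa$ if $z=0$ & $\kappa$ if $z=1$ \\ \hline
$r_1$ & 1 & 1 & 1 & 1 & 1 \\
$r_2$ & 0 & 1 & 0 & 1 & 0 \\
$r_3$ & 0 & 0 & 1 & 1 & 1 \\
$r_4$ & 0 & 0 & 0 & 1 & 1 \\ \hline
\end{tabular}
\end{center}
Let $v = (1,1,1,1)$. The set $E = \{(e,1)\}$ covers $r_1$ and is a weak AXpc of
$\kappa(v)$. It is strictly subsumed by $\{(p,1)\}$, which also covers $r_2$, and
by $\{(q,1)\}$, which also covers $r_3$. The former is not a weak AXpc, but the
latter is. Hence $E$ is not a CPI-Xp.
\end{example}

The input of the testing problem consists of the features and their domains,
$\C$, $\kappa$, $v$ and $E$. As in \cite{CA23}, deciding whether $x \in \FC$ and
computing $\kappa(x)$ are assumed to take polynomial time.

We use two standard facts \cite{Stockmeyer76,Wrathall76}. First, $\PiP$ consists
of the problems expressible as $\forall a \exists b\, R$, where $a,b$ are strings
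of polynomial length and $R$ is a polynomial-time predicate of $a$, $b$ and the
input. Second, $\forall\exists$SAT is $\PiP$-complete. This is the problem of
deciding whether $\forall w \exists z\, \phi(w,z)$ is true, for a boolean formula
$\phi$ on vectors $w = (w_1,\ldots,w_n)$ and $z = (z_1,\ldots,z_m)$.

\section{Limits of the existing reduction}\label{sec:limits}

The proof in \cite{CA23} matches candidate counter-examples with values of $w$,
and instances with values of $z$. Making these matches exact has three costs.

\paragraph{Blocks of features.}
Each pair $(w_i,z_i)$ is represented by four features. If a distinguished flag
is on, two of them are forced to 1. If it is off, the block is restricted to four
listed patterns.

\paragraph{Normal form of candidates.}
The candidates are the subsets of the set of literals implied by $E$ and $\C$.
Most of them do not correspond to a truth assignment. Separate arguments discard
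those that contain the flag, those that contain two literals of a block, and
those that contain no literal of a block. The others are called valid.

\paragraph{Translation of quantifiers.}
A chain of four quantified formulas is then connected to
$\forall w \exists z\, \phi$ by two bijections. One is between valid candidates
and vectors $w$. The other is between vectors $z$ and the flag-off instances that
a valid candidate covers.

\medskip
\textbf{To sum up}, most of the effort goes into classifying the possible
counter-examples. We will see that no classification is needed.

\section{Complexity analysis}\label{sec:complexity}

Given $\forall w \exists z\, \phi(w,z)$, we use the boolean features $e$,
$p = (p_1,\ldots,p_n)$, $q = (q_1,\ldots,q_n)$ and $z = (z_1,\ldots,z_m)$, and we
write instances as $(e,p,q,z)$. The whole construction is
\begin{equation}\label{eq:red}
\begin{aligned}
\C &= \{\, e \equiv p_i \land q_i \mid 1 \leq i \leq n \,\}, \qquad
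 & v &= (1,\ldots,1), \\
\kappa(e,p,q,z) &= e \lor \neg\phi(p,z),
 & E &= \{(e,1)\}.
\end{aligned}
\end{equation}

The idea is as follows. A counter-example to $E$ must cover some new instance,
which has $e=0$. It cannot mention $z$, because $z$ varies freely within
$\cov(E)$. So it covers that instance \emph{for every value of $z$}, and the
$p$-part of the instance refutes the quantified formula. Nothing else about the
counter-example matters. In the other direction we only have to exhibit one
counter-example. This is the purpose of $q$: when $e=0$, the literal $(q_i,1)$,
which belongs to $v$, forces $p_i=0$.

\begin{exs}{ex}
This is construction~(\ref{eq:red}) for $\phi(w,z) = w \land z$. The
counter-example $\{(q,1)\}$ covers the new row $r_3$, in which $p=0$. Accordingly,
$\phi(0,z)$ is false for both values of $z$.
\end{exs}

Each constraint in (\ref{eq:red}) is the conjunction of the definite Horn clauses
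$e \to p_i$, $e \to q_i$ and $p_i \land q_i \to e$. We therefore obtain
\cite[Theorem~1]{CA23} in a slightly stronger form.

\begin{theorem}\label{thm}
Deciding whether a given weak AXpc $E$ is a CPI-Xp is $\PiP$-complete. Hardness
holds even if the features are boolean, there are two classes, $E$ is a single
literal, and the constraints are definite Horn clauses with at most three
literals.
\end{theorem}

Since $E$ is a single literal, the reduction also yields the result for minimal
CPI-Xp's listed in \cite[Table~1]{CA23}.

\begin{corollary}\label{cor}
Deciding whether a given weak AXpc is a subset-minimal CPI-Xp is $\PiP$-complete.
\end{corollary}

\textbf{To sum up}, the blocks are replaced by a single kind of constraint, which
does not involve $z$. The set of implied literals, the normal form and the two
bijections all disappear.

\section{Related work}\label{sec:related}

The closest work is \cite{CA23}, which contains the only other proof of the
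theorem that we know. We keep from it the choice of $\forall\exists$SAT, the
all-ones instance, the flag with a classifier of the form $e \lor \neg\phi$, and
the use of two features per universal variable. The last device is classical in
logic-based abduction, whose hardness at the second level of the polynomial
hierarchy is due to Eiter and Gottlob \cite{EG95}. A single constraint
$e \equiv p \land q$ appears in \cite[Example~5]{CA23}, where it illustrates a
CPI-Xp that is not minimal. What we add is that copies of this constraint are
enough for hardness, together with the argument that replaces the classification
of candidates.

Sonna, Grastien and Benn \cite{SGB25} also use a classifier $e \lor \neg\phi$, and
read a truth assignment from an instance, to prove that detecting privacy leakage
is $\Sigma_2^{\rm P}$-hard. Their problem involves neither constraints nor
subsumption. Coverage-based explanations have recently been used to define
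fairness under constraints \cite{CB26}. They have also been studied for tree
ensembles \cite{ABSTZ26}, where the constraints only order thresholds and
recognition is $\mathrm{D}^{\rm P}$-complete.

\section{Conclusion}\label{sec:conclusion}

The hardness of recognising CPI-Xp's follows from one observation: an explanation
that improves on $E$ covers a new instance, and it does so for all values of the
features that are unconstrained and absent from $E$. The constraints needed to
exploit this are Horn and depend only on the number of universal variables. All
other information about the formula is carried by the classifier. A natural next
step is to determine the complexity of the test for each fixed language of
constraints.

\appendix
\section{Appendix: Proofs}

We write $\zero$ and $\one$ for constant vectors, and $\overline{w}$ for the
bitwise complement of $w$.

\begin{again}{Theorem~\ref{thm}}
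Deciding whether a given weak AXpc $E$ is a CPI-Xp is $\PiP$-complete. Hardness
holds even if the features are boolean, there are two classes, $E$ is a single
literal, and the constraints are definite Horn clauses with at most three
literals.
\end{again}

\begin{proof}
\emph{Membership.} By definition, $E$ has a counter-example iff there exist
$A \subseteq v$ and $y \in \FC$ such that, for all $x \in \FC$,
\[
A(y) \ \land\ \neg E(y) \ \land\ \big(E(x) \to A(x)\big)
\ \land\ \big(A(x) \to \kappa(x) = \kappa(v)\big).
\]
This condition and feasibility can be checked in polynomial time. So the absence
of a counter-example is a $\PiP$ property.

\medskip\noindent
\emph{Hardness.} Given $\forall w \exists z\, \phi(w,z)$, build $\C$, $\kappa$, $v$
and $E$ as in (\ref{eq:red}). This takes polynomial time and meets the stated
restrictions. The set $\cov(E)$ consists of the instances $(1,\one,\one,z)$ with
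$z$ arbitrary. They include $v$ and all have class 1, so $E$ is a weak AXpc. It
remains to show that
\[
E \text{ has a counter-example} \iff \exists w \forall z\ \neg\phi(w,z).
\]

($\Rightarrow$) Let $A$ be a counter-example. It covers an instance outside
$\cov(E)$, say $(0,p,q,z')$. It also covers $(1,\one,\one,\zero)$ and
$(1,\one,\one,\one)$, so it mentions no feature $z_j$. No constraint mentions these
features either, so $A$ covers $(0,p,q,z)$ for every $z$. As $A$ is a weak AXpc,
all these instances have class 1. That is, $\phi(p,z)$ is false for every $z$, and
we take $w=p$.

($\Leftarrow$) Suppose that $\phi(w,z)$ is false for every $z$, and let
\[
A = \{(p_i,1) \mid w_i = 1\} \cup \{(q_i,1) \mid w_i = 0\} \subseteq v.
\]
Then $A$ covers all of $\cov(E)$ as well as the feasible instance
$(0,w,\overline{w},\zero)$, so it strictly subsumes $E$. Let
$(e,p,q,z) \in \cov(A)$. If $e=1$, its class is 1. If $e=0$, then $p=w$: indeed
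$w_i=1$ gives $p_i=1$, while $w_i=0$ gives $q_i=1$ and hence $p_i=0$ by the $i$th
constraint. The class is then $\neg\phi(w,z) = 1$. Thus $A$ is a weak AXpc, and so
a counter-example.
\end{proof}

\noindent\textbf{Remark.} The theorem also holds if $\kappa$ is required to be
non-constant on $\FC$. Replace $\phi$ by $\phi \lor w_{n+1}$, for a new universal
variable $w_{n+1}$. This preserves the truth value of the quantified formula, and
the feasible instance $(0,\one,\zero,\zero)$ now has class 0.

\begin{again}{Corollary~\ref{cor}}
Deciding whether a given weak AXpc is a subset-minimal CPI-Xp is $\PiP$-complete.
\end{again}

\begin{proof}
If a subset of a CPI-Xp $E$ is a weak AXpc, then it has the same coverage as $E$
and is itself a CPI-Xp. So a CPI-Xp $E$ is minimal iff every $A \subsetneq E$
covers an instance whose class is not $\kappa(v)$. This is a $\PiP$ condition, and
$\PiP$ is closed under intersection, which gives membership. For hardness, use
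(\ref{eq:red}) with $\kappa$ non-constant, as in the remark. Then $\emptyset$ is
not a weak AXpc, so the singleton $E$ is a minimal CPI-Xp iff it is a CPI-Xp.
\end{proof}

\end{document}
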